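# Non-convergent training can beat maximum likelihood: exact results for Boltzmann machines on clustered data

Claude

*Autonomous unpublished manuscript*

## Abstract

An energy-based model trained with short Markov chains started from noise reproduces the moments of the data at any fixed point of its training. This leaves open whether training approaches such a point, and whether the samples are then as good as those of maximum likelihood. We settle both questions for fully connected Ising and Potts machines with $N$ sites, on a family of clustered distributions. For run lengths between an explicit constant and $o(\log N)$ sweeps, plain gradient training recovers the centres, widths and weights of the clusters. The learned couplings diverge with $N$, and the sampler passes through the marginals of a discrete diffusion model. For Potts machines and sufficiently noisy clusters, this is the only window in which training succeeds. All longer runs fail, and exact maximum likelihood generates samples at extensive distance from typical data. We also show that short-run training of the Gaussian model is mirror descent on a convex loss, and therefore converges for every run length and initial covariance.

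## 1. Introduction

The log-likelihood gradient of an energy-based model (EBM) contains an average over the model, usually estimated by Markov chain Monte Carlo. Quantitative guarantees for this procedure typically assume that the chains mix (Domke, 2015). On clustered data this can take a time exponential in the number of variables, as it does for the mean-field Potts model (Cuff et al., 2012).

A popular alternative is to start every chain from noise, stop it after $k$ steps, and generate samples in the same way. This works well for convolutional models, restricted Boltzmann machines and Potts models of proteins (Nijkamp et al., 2019; 2020; Decelle et al., 2021; Muntoni et al., 2021). Difficulties have been reported on strongly clustered data (Béreux et al., 2025).

Nijkamp et al. (2019) and Agoritsas et al. (2023) explained part of this success: at a fixed point of training, the $k$-step sampler matches the moments of the data. Agoritsas et al. also analyzed the Gaussian model and the high-temperature Boltzmann machine. They asked whether convergent training gives more representative samples, noted that moment matching cannot decide this, and observed numerically that one step can do as well as fifty.

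Later theory has described phase transitions along training (Bachtis et al., 2024) and the spherical Boltzmann machine (Tulinski et al., 2026). On the sampling side, Blanca et al. (2024) showed that a *given* mean-field Potts model can be sampled in $O(\log N)$ sweeps from a suitably tuned product initialization. To our knowledge, no earlier result determines the distribution learned by fixed-length short runs in a multimodal phase.

In this paper we determine it for a family of clustered distributions. The main results are as follows.

- **A bounded number of sweeps suffices.** Training from zero converges to a sampler of the data distribution, although it sees only first and second moments (Theorem 4.1).
- **Short runs can also be necessary.** For Potts machines and noisy clusters, training succeeds when $k_c<k\ll\log N$ and fails on either side of this window. In particular, exact maximum likelihood fails (Theorem 4.2).
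- **The Gaussian model has a convex objective.** Its short-run training converges globally, including the rotation of the eigenvectors (Theorem 4.4).

That an inconsistent estimator can compensate for an approximate inference algorithm was shown, for variational methods, by Wainwright (2006). Our analysis of the sampler uses the classical picture of exit from an unstable equilibrium (Kifer, 1981; Bakhtin, 2008). The exit time plays the role of the speciation time of diffusion models (Biroli et al., 2024).

## 2. Preliminaries: Short-run training on clustered data

Each spin $x_i$, $1\le i\le N$, takes values in a fixed finite set $S$ of unit vectors in $\mathbb R^K$, whose elements we call letters. We treat three cases.

- **(I) Ising:** $K=1$ and $S=\{\pm1\}$.
- **(P) Potts:** $S$ consists of the $q=K+1$ vertices of a regular simplex, so that $s\cdot s'=-1/K$ for $s\ne s'$.
- **(S) Signed Potts:** $S=\{\pm e_1,\dots,\pm e_K\}$.

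In each case the uniform law $u$ on $S$ has mean zero and covariance $\mathrm{Id}/K$. The machine has energy

$$E_\theta(x)=-\sum_{i<j}x_i\cdot J_{ij}x_j-\sum_i h_i\cdot x_i,$$

where all the matrices $J_{ij}$ and vectors $h_i$ are trained. Case (P) is the usual Potts machine in the zero-sum gauge.

The sampler is the heat-bath dynamics started from $p_0=u^{\otimes N}$. Each site is resampled from its conditional law at rate one, so the sampling time $k$ counts sweeps. We write $p_{\theta,k}$ for the law at time $k$, and $p_{\theta,\infty}\propto e^{-E_\theta}$. Training is the flow

$$\frac{dJ_{ij}}{dt}=\frac{\langle x_ix_j^{\top}\rangle_{p_{\mathcal D}}-\langle x_ix_j^{\top}\rangle_{p_{\theta,k}}}{N},\qquad \frac{dh_i}{dt}=\frac{\langle x_i\rangle_{p_{\mathcal D}}-\langle x_i\rangle_{p_{\theta,k}}}{N},\qquad \theta(0)=0. \tag{1}$$

The common factor $1/N$ only fixes the unit of training time. For $k=\infty$, Eq. (1) is exact likelihood ascent.

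**Data.** Let $O_1,\dots,O_N$ be arbitrary orthogonal maps preserving $S$, unknown to the learner. They define centres $\xi^s=(O_1s,\dots,O_Ns)$ for $s\in S$. In case (P), these are any $q$ sequences that differ from one another at every site.

For $a\in[0,1]$ and a law $w$ on $S$, define the distribution $\pi_{a,w}$ as follows. Draw $s\sim w$. Then, independently for each $i$, set $x_i=\xi_i^s$ with probability $a$, and otherwise draw $x_i\sim u$.

We take $p_{\mathcal D}=\pi_{a,w}$ with fixed *fidelity* $a\in(0,1)$ and fixed positive weights. The weights are arbitrary in (I), uniform in (P), and arbitrary subject to $w_s=w_{-s}$ in (S).

Sample quality is measured by the transport distance

$$d(p,p')=\min_{X\sim p,\;X'\sim p'}\ \frac1N\,\mathbb E\,\#\{i:X_i\ne X_i'\}.$$

**Reduction by symmetry.** The vector field in (1) is smooth and bounded, so the flow is unique and global. It is equivariant under $x_i\mapsto O_i^{-1}x_i$, so we may assume $O_i=\mathrm{Id}$. The solution is then invariant under permutations of sites and under the symmetries of $S$ that preserve $w$.

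Hence $J_{ij}=\Lambda/N$ and $h_i=h$, where

$$\Lambda=\sum_{\mu=1}^{b}\Lambda_\mu\Pi_\mu .$$

In (I) and (P), $b=1$ and $\Pi_1=\mathrm{Id}$. In (S), $b=K$ and $\Pi_\mu=e_\mu e_\mu^\top$. The field $h$ vanishes in (P) and (S).

Let $m=N^{-1}\sum_ix_i$, and let $w_\mu$ be the total weight of the letters in the range of $\Pi_\mu$. Eq. (1) becomes

$$(\operatorname{tr}\Pi_\mu)\,\dot\Lambda_\mu=w_\mu a^2-M_\mu,\qquad M_\mu=\langle x_1\cdot\Pi_\mu x_2\rangle_{p_{\theta,k}}=\langle|\Pi_\mu m|^2\rangle_{p_{\theta,k}}+O(1/N). \tag{2}$$

In case (I) we also have $N\dot h=(2w_+-1)a-\langle m\rangle_{p_{\theta,k}}$.

Let $\nu$ be the vector of letter frequencies of $x$. Under $\pi_{a,w}$ it concentrates on the points

$$\nu^{a,s}=(1-a)u+a\delta_s .$$

For exchangeable laws, $d$ equals the transport distance between the laws of $\nu$, with total variation as the cost. Indeed, the total variation between two frequency vectors is a lower bound for the fraction of differing sites. It is attained by aligning the two configurations and applying a common random permutation. It therefore suffices to follow $\nu$.

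## 3. Finite-time sampling: The escape from noise

Define

$$\sigma_H(s)\propto e^{s\cdot H},\qquad G(H)=\sum_s s\,\sigma_H(s),\qquad H=\Lambda m+h,\qquad \lambda=\max_\mu\Lambda_\mu .$$

We have $|G(H)|\le|H|$ and $G(H)=H/K+O(|H|^2)$. Site $i$ is resampled from $\sigma_{H-\Lambda x_i/N}$, so

$$d\nu=\big(\sigma_H-\nu+O(\lambda/N)\big)dk+d\mathcal M,\qquad dm=\big(G(H)-m+O(\lambda/N)\big)dk+d\bar{\mathcal M}. \tag{3}$$

Here $\mathcal M$ and $\bar{\mathcal M}$ are martingales with jumps of size at most $2/N$, occurring at total rate at most $N$.

We work in the parameter range

$$0\le\Lambda_\mu\le C\log N,\qquad |h|\le C(1+\lambda)/\sqrt N,\qquad h=0\ \text{ unless }K=1, \tag{4}$$

with $C$ fixed. If $\lambda$ stays bounded, (3) gives $\frac{d}{dk}\langle|m|^2\rangle\le C'(\langle|m|^2\rangle+1/N)$, and therefore

$$\langle|m|^2\rangle_{p_{\theta,k}}\le 2e^{C'k}/N. \tag{5}$$

Bounded couplings thus cannot create clusters in $o(\log N)$ sweeps.

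For large couplings, introduce the linear growth rates

$$r_\mu=\Lambda_\mu/K-1,\qquad r=\max_\mu r_\mu,\qquad R=\sum_\mu r_\mu\Pi_\mu .$$

When $r>0$, set

$$k_0=\frac{\log N}{2r},\qquad A(k)=\big[1-e^{k_0-k}\big]_+,\qquad \eta=\frac{\sqrt N h}{r}.$$

When $r\le0$, set $A=0$.

**Theorem 3.1.** *Consider parameters satisfying (4) with $\lambda\to\infty$. Let $Z\sim\mathcal N(0,\mathrm{Id}/K)$, and let $P$ be the law of the letter $s$ that maximizes $s\cdot e^{k_0(R-r)}(Z+\eta)$. Then*

$$\sup_{0\le k\le C\log N}d\big(p_{\theta,k},\,\pi_{A(k),P}\big)\longrightarrow0 .$$

The proof is in Appendix A. The initial fluctuation of $m$ is amplified until time $k_0$, when one letter takes the lead. Almost every later update copies that letter. The sites not updated since $k_0$ still carry uniform noise.

Let $P_\mu$ be the $P$-weight of the letters in the range of $\Pi_\mu$. For any sequence $k=o(\log N)$ we obtain, uniformly over (4),

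$$M_\mu=A(k)^2P_\mu+o(1). \tag{6}$$

To check uniformity, take any sequence of parameters and pass to a subsequence on which $\lambda$ either diverges or stays bounded. In the first case, apply Theorem 3.1. In the second, $A(k)=0$ eventually, and (5) applies.

## 4. Solvable training dynamics

### 4.1. Exact results for short runs

Set $k_c=-\log(1-a)$. This threshold is less than one sweep when $a<1-1/e$.

**Theorem 4.1.** *Let $k=k_N$ satisfy $\liminf k_N>k_c$ and $k_N=o(\log N)$. Let $t_N/\log N\to\infty$ in cases (P) and (S), and let $t_N=N$ in case (I). Then, uniformly over training times $t\ge t_N$ and sampling times $0\le k'\le\log N$,*

$$d\big(p_{\theta(t),k'},\,\pi_{a(k'),w}\big)\longrightarrow0,\qquad a(k')=\big[1-(1-a)e^{k-k'}\big]_+ . \tag{7}$$

*In particular, $d(p_{\theta(t),k},p_{\mathcal D})\to0$. Moreover, for every $\mu$,*

$$\Lambda_\mu(t)=(1+o(1))\,\frac{K\log N}{2(k-k_c)}.$$

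*Proof.* Put $\bar k=k-k_c$ and $r_*=\log N/(2\bar k)$. Then $\bar k$ is bounded below, $r_*\to\infty$, and $r_*=O(\log N)$. The quantity

$$A=A(k)=\big[1-(1-a)e^{k_0-\bar k}\big]_+$$

is nondecreasing in $r$ and equals $a$ at $r=r_*$. By (2) and (6), as long as (4) holds,

$$\dot r_\mu=\gamma\big(w_\mu a^2-A^2P_\mu+o(1)\big), \tag{8}$$

where $\gamma=1/(K\operatorname{tr}\Pi_1)$.

*Step 1: the cluster width.* In case (I), assume for now the bound on $h$ in (4). Step 3 justifies this.

Let $D^2=\sum_\mu(r_\mu-r_*)^2$ and $\Delta_\mu=r-r_\mu$. Initially $D(0)=\sqrt b\,(r_*+1)$. While $D\le D(0)$ we have $r\le C_1r_*$, which gives the upper bound on $\Lambda_\mu$ in (4).

For $r>0$, comparison of coordinate $\mu$ with a coordinate of maximal rate gives

$$P_\mu\le e^{-k_0\Delta_\mu}. \tag{9}$$

This is trivial if $\Delta_\mu=0$. Otherwise it follows from $\mathbb P(|Z_1|\le z|Z_2|)=\frac2\pi\arctan z\le z$. At $\Lambda_\mu=0$ we therefore have $A^2P_\mu=o(1)$, so $\dot\Lambda_\mu>0$. Hence $\Lambda_\mu$ stays nonnegative.

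Eq. (8) yields

$$\gamma^{-1}D\dot D=-(r-r_*)(A^2-a^2)-a^2\sum_\mu w_\mu\Delta_\mu+A^2\sum_\mu P_\mu\Delta_\mu+o(D). \tag{10}$$

Fix a small $\varepsilon>0$ and suppose $\varepsilon r_*/\bar k\le D\le D(0)$. The first two terms of (10) are nonpositive. The third vanishes if $r\le0$. Otherwise, by (9), it is at most $b/k_0\le bC_1/\bar k=o(D)$.

Since $D\le\sqrt b\,|r-r_*|+\sum_\mu\Delta_\mu$, one of the following holds.

- $\sum_\mu\Delta_\mu\ge D/2$. Then the second term of (10) is at most $-a^2(\min_\mu w_\mu)D/2$.
- $|r-r_*|\ge D/(2\sqrt b)$. Then either $r\le0$, or $|k_0-\bar k|=\bar k|r-r_*|/r\ge\varepsilon/(2\sqrt b\,C_1)$. In both situations $|A^2-a^2|$ is bounded below by a positive constant depending on $\varepsilon$.

Thus $\dot D\le-c(\varepsilon)<0$ throughout this range, for large $N$. So $D$ never exceeds $D(0)$, and after a time $O_\varepsilon(\log N)$ it remains below $\varepsilon r_*/\bar k$. As $\varepsilon$ is arbitrary,

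$$r_\mu/r_*\to1,\qquad k_0-\bar k\to0,\qquad A\to a, \tag{11}$$

uniformly after any time much larger than $\log N$. In case (P), $P=w$ by symmetry, and Theorem 3.1 finishes the proof.

*Step 2: the weights in case (S).* For $z\in\mathbb R^K$, define

$$\varphi(z)=\mathbb E\max_\mu\big(z_\mu+\log|Z_\mu|\big)-\sum_\mu w_\mu z_\mu .$$

The first term is the surplus function of a random utility model (McFadden, 1981). Its $\mu$-th partial derivative is the probability that $\mu$ attains the maximum.

The function $\varphi$ is convex, $C^1$, and invariant under adding a constant to all coordinates. It is coercive modulo constants, because

$$\varphi(z)\ge(\min_\mu w_\mu)(\max z-\min z)+\mathbb E\log|Z_1|.$$

Consequently $|\nabla\varphi|$ is bounded below on $\{\varphi\ge\min\varphi+\varepsilon\}$, and $\nabla\varphi\to0$ as $\varphi\to\min\varphi$.

Take $z_\mu=\bar k r_\mu$. The law $P$ is a continuous function of $(e^{-k_0\Delta_\mu})_\mu$ on the compact set $\{v\in[0,1]^K:\max v=1\}$. Since $k_0/\bar k\to1$, replacing $k_0$ by $\bar k$ changes this vector by $o(1)$. For $t\ge t_N/2$, Eqs. (8) and (11) give

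$$P_\mu-w_\mu=\partial_\mu\varphi(z)+o(1),\qquad \dot z=-\gamma\bar k a^2\big(\nabla\varphi(z)+o(1)\big).$$

At $t=t_N/2$ we have $\varphi(z)=O(\log N)$. Within a further time $O_\varepsilon(\log N)$, $\varphi(z)$ falls below $\min\varphi+\varepsilon$ and stays there. Hence $P_\mu\to w_\mu$ uniformly for $t\ge t_N$. The two signs are equally likely, so $P\to w$.

*Step 3: the weights in case (I).* Since $|\dot h|\le2/N$, the bound on $h$ in (4) holds up to $t_1=\sqrt N/2$. In particular, (11) holds at $t_1$.

Let $\bar\eta=\sqrt Nh/r_*$, so that $\bar\eta(t_1)=o(1)$. Let $\Phi$ be the standard normal distribution function, and choose $B$ with $\Phi(-B)<w_+<\Phi(B)$. Let $t_2$ be the first time after $t_1$ at which $|\bar\eta|=B$ or $r=r_*/2$.

Condition (4) holds up to $t_2$. Thus (11) holds on $[t_1,t_2]$, which excludes the second alternative. On this interval, Theorem 3.1 gives $P_+=\Phi(\bar\eta)+o(1)$ and

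$$\dot{\bar\eta}=\frac{2a}{\sqrt N\,r_*}\big(w_+-\Phi(\bar\eta)+o(1)\big).$$

This vector field points inward at $\pm B$, so $t_2=\infty$. It brings $\Phi(\bar\eta)$ permanently within $\varepsilon$ of $w_+$ in time $O_\varepsilon(\sqrt N\log N)$.

In every case $P\to w$ and $k_0-\bar k\to0$, and Theorem 3.1 gives (7). ∎

Eq. (7) makes the memory effect explicit. Up to time $k-k_c$ the samples look like noise. They then pass through the laws $\pi_{a',w}$ with $0\le a'\le a$. These are the marginals of the uniform noising process of a discrete diffusion model (Austin et al., 2021), in reverse order. The data are reached at $k'=k$, and the samples become too sharp afterwards.

The equilibrium law of the trained machine can lose the weights as well. In case (I) with $w_+>1/2$, we have $\Lambda\to\infty$ and $Nh\to+\infty$. The Gibbs law then concentrates on $m=1$, that is, on the centre of the heavier cluster.

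### 4.2. Exact results for long runs and maximum likelihood

We now restrict to case (P), drop $w$ from the notation, and set

$$a_*=\frac{q-2}{q-1}.$$

For the 21-letter alphabet used for proteins, $a_*=0.95$. We say that training *succeeds* with run lengths $k_N$ if

$$\lim_{N\to\infty}\ \limsup_{t\to\infty}\ d(p_{\theta(t),k_N},\,p_{\mathcal D})=0 .$$

**Theorem 4.2.** *Let $q\ge3$ and $0<a<a_*$. Let $k_N\in(0,\infty]$ be any sequence that does not have $k_c$ as a limit point. Training succeeds if and only if*

$$\liminf k_N>k_c\qquad\text{and}\qquad k_N=o(\log N).$$

*For $k=\infty$, training converges to the maximum-likelihood model $p_{\rm ML}$, and*

$$d\Big(p_{\rm ML},\ \big(1-\tfrac{a^2}{a_*^2}\big)\,p_0+\tfrac{a^2}{a_*^2}\,\pi_{a_*}\Big)\longrightarrow0. \tag{12}$$

A maximum-likelihood sample is therefore either noise or a cluster sample of the wrong fidelity. With probability tending to one, it differs from every typical data point in a fraction at least $(1-1/q)\min(a,a_*-a)-o(1)$ of the sites.

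*Proof.* Sufficiency is Theorem 4.1. If the condition fails, we may pass to a subsequence on which one of the following holds, for some $\kappa>0$: $k_N\le k_c-\kappa$, or $k_N=\infty$, or $\kappa\log N\le k_N<\infty$.

*Runs below the threshold.* A fraction $e^{-k}+o(1)$ of the sites is never updated, and these sites carry independent uniform letters. With high probability, every letter thus has frequency at least $e^{-k}/q-o(1)$. In typical data, some letter has frequency $e^{-k_c}/q+o(1)$. So no energy whatsoever can succeed.

For the other two cases, note that $E=-N\Lambda|m|^2/2$ up to a constant. The free energy

$$\mathcal F(p)=\mathrm{KL}(p\|p_0)-\tfrac12N\Lambda\langle|m|^2\rangle_p$$

is nonincreasing along the sampler and is minimized by the Gibbs law. Also $0\le\mathrm{KL}(p\|p_0)\le N\log q$. The scalar flow (2) increases to the first zero $\Lambda_N$ of $a^2-M_1$, where we set $\Lambda_N=\infty$ if there is none. Define

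$$F_\Lambda(\nu)=\mathrm{KL}(\nu\|u)-\tfrac12\Lambda|m(\nu)|^2 .$$

*Exact maximum likelihood.* Comparing the Gibbs law with a constant configuration gives $\langle|m|^2\rangle\ge1-2\log q/\Lambda$. Hence $\Lambda_N$ is bounded. It is a critical point of the concave log-likelihood, and therefore its maximum.

Along any subsequence with $\Lambda_N\to\Lambda$, the method of types shows that $\nu$ concentrates on the global minimizers of $F_\Lambda$. These are known (Ellis and Wang, 1990, Theorem 2.1). There is a value $\Lambda_c$ such that the minimizers are

- $u$ alone, if $\Lambda<\Lambda_c$;
- $u$ and the $q$ points $\nu^{a_*,s}$, if $\Lambda=\Lambda_c$;
- $q$ points $\nu^{a',s}$ with $a'>a_*$, if $\Lambda>\Lambda_c$.

Since $\langle|m|^2\rangle\to a^2\in(0,a_*^2)$, we must have $\Lambda=\Lambda_c$. This second moment and the symmetry between letters fix the weights, which proves (12).

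*Long finite runs.* We first show that $\Lambda_N$ is bounded. Otherwise, along a subsequence, there are couplings $\Lambda_N'\to\infty$ with $\Lambda_N'\le\log N$ at which $M_1\le a^2$. For these couplings, Theorem 3.1 gives $\langle|m|^2\rangle\to1$ at sampling time $\kappa\log N$. By monotonicity of $\mathcal F$, this average can later drop by at most $2\log q/\Lambda_N'=o(1)$. This contradicts $M_1\le a^2$.

Now suppose that $\Lambda_N\to\Lambda$ and that the trained samples converge to the data. We claim that each $\nu^{a,s}$ is a stationary point of the limiting equation $\dot\nu=\sigma_{\Lambda m}-\nu$.

By data processing, monotonicity of $\mathcal F$, and (5),

$$\mathrm{KL}(p_{\theta,k+1}\|p_{\theta,k})\le\mathrm{KL}(p_{\theta,1}\|p_0)\le\tfrac12N\Lambda_N\langle|m|^2\rangle_{p_{\theta,1}}=O(1).$$

Events of vanishing probability at time $k$ therefore have vanishing probability at time $k+1$. So $\nu$ concentrates on the points $\nu^{a,s}$ at both times.

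Between these times, (3) and Gronwall's inequality show that $\nu$ follows the limiting equation up to $o(1)$. Each segment $\{\nu^{a',s}:0<a'<1\}$ is forward invariant for that equation. A solution of a scalar autonomous equation that returns to its initial value is constant, which proves the claim.

Let

$$I(a)=\mathrm{KL}(\nu^{a,s}\|u)=\frac{(1+Ka)\log(1+Ka)+K(1-a)\log(1-a)}{q}.$$

Stationarity reads $e^{\Lambda aq/K}=(1+Ka)/(1-a)$, that is,

$$\Lambda=\Lambda(a):=I'(a)/a. \tag{13}$$

The measure $p_0\,e^{N\Lambda_N|m|^2/2}$ is invariant under the sampler and dominates $p_0$. It therefore dominates $p_{\theta,k'}$ for all $k'$. For every frequency vector $\nu'$, this gives

$$p_{\theta,k'}(\nu=\nu')\le e^{-NF_{\Lambda_N}(\nu')}. \tag{14}$$

Finally, $F_{\Lambda(a)}(\nu^{a,s})=f(a):=I(a)-aI'(a)/2$. Direct computation gives

$$f(0)=f'(0)=f(a_*)=0,\qquad f''(a)=-\tfrac a2I'''(a),\qquad I''(a)=\frac{K}{(1+Ka)(1-a)}.$$

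Thus $f$ is strictly convex on $(0,a_*/2)$ and strictly concave on $(a_*/2,a_*)$. It follows that $f>0$ on $(0,a_*)$. There are only polynomially many frequency vectors, so by (14) a neighbourhood of the points $\nu^{a,s}$ has exponentially small probability. This is a contradiction. ∎

Up to and including (14), the argument for long finite runs used neither $q\ge3$ nor $a<a_*$. It therefore also constrains data that maximum likelihood does learn.

**Corollary 4.3.** *Suppose that training succeeds in case (P) with $\liminf k_N/\log N>0$.*

1. *If $\Lambda(a)<K$, then $k_N\ge e^{cN}$ for some $c>0$ and all large $N$.*
2. *If $q=2$, then $\liminf k_N/\log N\ge1/(2(\Lambda(a)-1))$, where $\Lambda(a)=\operatorname{artanh}(a)/a$.*

*Proof.* We may assume that $k_N$ is finite. Then $\Lambda_N\to\Lambda(a)$ by (13).

Near $u$ we have $F_\Lambda=\frac12(K-\Lambda)|m|^2+O(|m|^3)$. In the first case, $F_{\Lambda_N}$ is therefore bounded below by a positive constant on a shell $\varepsilon\le|m|\le2\varepsilon<a$. The sampler must cross this shell with probability tending to one. By (14), the expected number of updates made inside it is at most $Nk_Ne^{-c'N}$. This gives the first bound.

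In the second case, $m\tanh(\Lambda m)\le\Lambda m^2$. Eq. (3) then gives $\langle m^2\rangle\le C'e^{2(\Lambda_N-1)k_N}/N$, and the left side tends to $a^2$. ∎

For $q\ge3$ we have $\Lambda(a_*)=2K^2\log K/(K^2-1)<K$. Part 1 therefore applies for $a$ slightly above $a_*$. For such $a$, the list of minimizers above shows that maximum likelihood succeeds. Sample quality is then not monotone in $k$: bounded runs above $k_c$ succeed, all run lengths from $\log N$ to $e^{cN}$ fail, and equilibrium succeeds again.

Neither method is better on all data. If we replace $p_{\mathcal D}$ in Theorem 4.2 by $p_{\rm ML}$, the moments and the training flows are unchanged, and the ranking is reversed. The two methods complete the same moments differently. Maximum likelihood maximizes the entropy, at the cost of mixing distinct phases. Short runs give all samples a common fidelity.

### 4.3. Exact results for the Gaussian model

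For $E=x^\top Jx/2$, consider the Langevin sampler $dx=-Jx\,dk+\sqrt{2T}\,dW$ with $T\ge0$. Let $C_0$ and $C_{\mathcal D}$ be the second-moment matrices of the initial law and of the data, both positive definite. Training is the following flow on symmetric matrices:

$$\dot J=C_k(J)-C_{\mathcal D},\qquad C_k(J)=e^{-kJ}C_0e^{-kJ}+2T\int_0^ke^{-2sJ}\,ds. \tag{15}$$

As in Section 4.1, the origin may be unstable: a finite run does not require $J\succ0$.

Agoritsas et al. (2023) analyzed (15) with fixed eigenvectors, and studied a two-dimensional rotation numerically. The general case becomes convex in the variable $B=e^{kJ}$. Let $\Gamma'(y)=2T\int_0^ky^{-2s/k}\,ds$ for $y>0$, and define

$$\Psi(B)=\operatorname{tr}(C_{\mathcal D}B)+\operatorname{tr}(C_0B^{-1})-\operatorname{tr}\Gamma(B).$$

**Theorem 4.4.** *For every $k>0$, the function $\Psi$ is strictly convex on positive definite matrices and has a unique minimizer $B_*$. The flow (15) converges, from every initial matrix, to its unique fixed point $J_*=k^{-1}\log B_*$. Moreover,*

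$$\Psi(B(t))-\Psi(B_*)\le\frac{\mathcal S(B(0))}{kt},\qquad \mathcal S(B)=\operatorname{tr}\big[B_*(\log B_*-\log B)-B_*+B\big].$$

*Proof.* The second derivative of $\operatorname{tr}(C_0B^{-1})$ in a symmetric direction $X\ne0$ is $2\operatorname{tr}(C_0B^{-1}XB^{-1}XB^{-1})>0$. Since $\Gamma$ is concave, so is $\operatorname{tr}\Gamma(B)$. Hence $\Psi$ is strictly convex. The function $\Gamma$ is nondecreasing and $\Gamma(y)=o(y)$ at infinity. So $\Psi$ diverges whenever an eigenvalue of $B$ tends to $0$ or $\infty$, and $B_*$ exists.

Differentiation gives $\nabla\Psi(B)=C_{\mathcal D}-C_k(J)$. Eq. (15) therefore reads

$$\frac{d}{dt}\log B=-k\nabla\Psi(B).$$

This is the matrix exponentiated gradient flow (Tsuda et al., 2005), and the usual mirror descent argument applies:

$$\frac{d\Psi}{dt}=-k\int_0^1\operatorname{tr}\big(\nabla\Psi\,B^s\,\nabla\Psi\,B^{1-s}\big)\,ds\le0,$$

$$\frac{d\mathcal S}{dt}=-k\operatorname{tr}\big((B-B_*)\nabla\Psi\big)\le-k\big(\Psi(B)-\Psi(B_*)\big).$$

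The first inequality confines the flow to a compact set. Integrating the second, using $\mathcal S\ge0$ and the monotonicity of $\Psi$, gives the stated rate. Convergence follows from the uniqueness of $B_*$. ∎

At $T=0$, the matrix $e^{-kJ_*}$ is the positive definite solution $X$ of $XC_0X=C_{\mathcal D}$. Noiseless short-run training thus learns the optimal transport map between the two centred Gaussians (Olkin and Pukelsheim, 1982).

## 5. Conclusions

On the distributions studied here, short-run training turns the initial noise into an unstable state. It tunes the escape time to set the cluster width, and the escape probabilities to set the cluster weights. This allows a pairwise machine to generate, in a bounded number of sweeps, data that its maximum-likelihood fit misses entirely. The mechanism needs diverging couplings to make the escape time sharp, and it is lost once the run length reaches order $\log N$.

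The results concern the exact-expectation flow (1). Convergence is per site rather than in total variation, and we have not proved a rate in $N$. The proofs also use the symmetries of the data. Finite training sets and stochastic gradients remain open. So do general cluster centres, for which training must also remove spurious attractors.

## Appendix A. Proof of Theorem 3.1

It suffices to prove the result along subsequences on which $\eta$ and the diagonal matrix $e^{k_0(R-r)}$ converge. Note that $\lambda/r\to K$ and $k_0=o(\log N)$.

By Doob's inequality, both martingales in (3) are bounded by $N^{-1/3}$ on $[0,C\log N]$ with probability tending to one. We will also use the following consequence of integration by parts, valid for $\rho\ge0$ and a scalar process $Y$:

$$\Big|\int_{k_1}^ke^{-\rho(k-v)}\,dY(v)\Big|\le2\sup_{k_1\le v\le k}|Y(v)-Y(k_1)|. \tag{16}$$

All random $o(1)$ terms below tend to zero in probability, uniformly on the time interval considered.

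**The linear stage.** For a fixed small $\varepsilon>0$, define $k_\varepsilon$ by $\lambda e^{rk_\varepsilon}/\sqrt N=\varepsilon$. Then

$$k_0-k_\varepsilon=\frac{\log(\lambda/\varepsilon)}{r}\to0,\qquad \frac{k_\varepsilon}{k_0}\to1 .$$

The second limit implies $e^{k_\varepsilon(R-r)}-e^{k_0(R-r)}\to0$.

Set $y(k)=\sqrt Ne^{-rk}m(k)$ and $U(k)=\sqrt N\int_0^ke^{-rv}\,d\bar{\mathcal M}(v)$. Doob's inequality gives $\mathbb E\sup_k|U(k)|^2=O(1/r)\to0$. By (3) and (4),

$$dm=\big(Rm+h/K+O(\lambda^2|m|^2+\lambda^2/N)\big)dk+d\bar{\mathcal M}.$$

We solve this by variation of constants and apply (16) to each coordinate of $U$. Recalling that $h=0$ unless $K=1$, we obtain

$$y(k)=e^{k(R-r)}\Big(\sqrt N\,m(0)+\eta(1-e^{-rk})\Big)+O\Big(\frac{\lambda e^{rk}}{\sqrt N}\sup_{v\le k}|y(v)|^2\Big)+o(1). \tag{17}$$

Fix $L\ge1$ and work on the event $|\sqrt N\,m(0)|+|\eta|\le L$, whose probability is arbitrarily close to one for large $L$. The jumps of $y$ are $O(N^{-1/2})$. If $\varepsilon L$ is small enough, (17) therefore prevents $|y|$ from reaching $2L$ before $k_\varepsilon$. Consequently,

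$$\sup_{k\le k_\varepsilon}|H(k)|\le2\varepsilon L+o(1),\qquad y(k_\varepsilon)=\zeta+O(\varepsilon L^2)+o(1), \tag{18}$$

where $\zeta=e^{k_0(R-r)}(\sqrt N\,m(0)+\eta)$.

**Selection of a letter.** Let $V=\Lambda/\lambda$, with eigenvalues $V_\mu\in[0,1]$. Since $1-V_\mu=K(r-r_\mu)/\lambda$,

$$(1-V_\mu)\,e^{-k_0(r-r_\mu)}\le\frac{K}{\lambda k_0}\le\frac2{\log N}. \tag{19}$$

Thus $V\zeta=\zeta+o(1)$, and

$$H(k_\varepsilon)=\varepsilon\big(\zeta+O(\varepsilon L^2)+o(1)\big).$$

Let $s_*$ maximize $s\cdot\zeta$. By the central limit theorem, $\zeta$ converges in law to a Gaussian vector that is nondegenerate on the range of at least one $\Pi_\mu$. For this limit, the maximizing letter is almost surely unique, and it lies in a block where $e^{-k_0(r-r_\mu)}$ has a positive limit. Hence the law of $s_*$ differs from $P$ by $o(1)$. Moreover, (19) gives $Vs_*=s_*+o(1)$.

Define the margins

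$$g_s=(s_*-s)\cdot H,\qquad g=\min_{s\ne s_*}g_s .$$

Given $\alpha>0$, choose $L$ large and then any sufficiently small $\varepsilon$. There is then a constant $g_0>0$ such that (18) and $g(k_\varepsilon)\ge g_0$ hold with probability at least $1-\alpha-o(1)$.

**The leading letter keeps its lead.** We claim that, whenever $g>0$,

$$(s_*-s)\cdot VG(H)\ \ge\ \sigma_H(s_*)-\max_{s'\ne s_*}\sigma_H(s')-o(1)\ \ge\ \frac{1-e^{-g}}{|S|}-o(1) \tag{20}$$

for every $s\ne s_*$. The second inequality follows from $\sigma_H(s_*)\ge1/|S|$.

For the first inequality, in cases (I) and (P) we have $V=\mathrm{Id}$, and the left side equals $(1+1/K)(\sigma_H(s_*)-\sigma_H(s))$.

In case (S), we may take $s_*=e_1$ and replace $V_1$ by $1$, at a cost $o(1)$. For $s=-e_1$, the left side is $2(\sigma_H(e_1)-\sigma_H(-e_1))$. For $s=\pm e_\mu$ with $\mu\ne1$, it is at least

$$G_1-|G_\mu|=\sigma_H(e_1)-\max_\pm\sigma_H(\pm e_\mu)+\Big[\min_\pm\sigma_H(\pm e_\mu)-\sigma_H(-e_1)\Big].$$

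The bracket is nonnegative because $H_1\ge|H_\mu|$. This proves (20).

By (3),

$$dg_s=\big(-g_s+\lambda\,(s_*-s)\cdot VG(H)+o(1)\big)dk+(s_*-s)\cdot\Lambda\,d\bar{\mathcal M}.$$

As long as $g\ge g_0/2$, Eq. (20) bounds the drift below by $-g_s+c\lambda$, for a constant $c>0$. We apply (16) and use $\lambda N^{-1/3}\to0$. Up to and including the first time at which $g<g_0/2$, this gives

$$g(k)\ge g_0e^{-(k-k_\varepsilon)}+c\lambda\big(1-e^{-(k-k_\varepsilon)}\big)-o(1).$$

The right side is at least $g_0-o(1)$, so no such time occurs before $C\log N$. The same inequality shows that $g\to\infty$ uniformly on $[k_\varepsilon+\lambda^{-1/2},\,C\log N]$. On this interval, $\sigma_H=\delta_{s_*}+o(1)$.

**The letter frequencies.** Integrating the first equation in (3) and using (16), we find

$$\nu(k)=e^{-k}u+\int_0^ke^{-(k-v)}\sigma_{H(v)}\,dv+o(1).$$

Before $k_\varepsilon$, Eq. (18) gives $\sigma_H=u+O(\varepsilon L)+o(1)$. The interval $[k_\varepsilon,\,k_\varepsilon+\lambda^{-1/2}]$ contributes $o(1)$, and $k_\varepsilon-k_0\to0$. With probability at least $1-\alpha-o(1)$, we therefore have

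$$\sup_{k\le C\log N}\big|\nu(k)-\nu^{A(k),s_*}\big|=O(\varepsilon L)+o(1).$$

Letting $N\to\infty$, then $\varepsilon\to0$, and finally $\alpha\to0$ proves the theorem. ∎
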